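\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amsfonts,amsthm}
\usepackage{cite}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Short Proof of the Performance Bounds for Approximate Information States in Finite-Horizon Worst-Case Control}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
In this paper, we revisit the performance bounds of Dave, Venkatesh, and Malikopoulos for partially observed systems with a finite horizon and a worst-case instantaneous or terminal cost. Given Lipschitz constants for the approximate value functions, they showed that the dynamic program (DP) of an approximate information state has a value error of at most an explicit number $\alpha_t$, and that a strategy attaining the minima in this DP loses at most $2\alpha_t$. We derive both statements from one chain of inequalities, proved by one short induction. The proof rests on the fact that discarding information can only enlarge a conditional range. As a result, the cost of the approximate strategy lies between the optimal value and the approximate value. Under the same hypotheses, this lowers the loss bound to $\alpha_t$. Finally, we give an example that attains the new bound for every horizon.
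\end{abstract}

\section{Introduction} \label{section:intro}

An agent that controls a safety-critical system from partial observations often needs a guarantee for every feasible disturbance. In \textit{the non-stochastic approach}, it therefore minimizes its worst-case cost. A dynamic program (DP) over the agent's memory solves this problem \cite{bertsekas1973}, but the memory grows with time. This makes it attractive to compress the memory, provided that the resulting loss can be bounded.

Dave, Venkatesh, and Malikopoulos \cite{dave2023} call such a compression an \textit{approximate information state} if it predicts the worst-case cost, and the set of its own next values, up to given errors. Their main result has two parts. The DP on the compressed state approximates the optimal value within an explicit number $\alpha_t$ \cite[Theorem 3]{dave2023}, and the strategy computed by that DP is within $2\alpha_t$ of optimal \cite[Theorem 4]{dave2023}.

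In this paper, we give a simpler proof of both parts by keeping track of the sign of the error. Any outcome that is possible given the memory remains possible given a function of the memory. The approximate DP is therefore pessimistic: its value is an upper bound on the true cost of its own strategy. The loss of that strategy then cannot exceed the value error, and it needs no error analysis of its own.

\subsection{Related Work}

\textit{1) Approximate information states:} This notion was developed for stochastic systems in \cite{subramanian2022}. Loss bounds of the form $2\alpha_t$ are usual in that setting; see \cite{bozkurt2026} for a recent instance. The worst-case theory appeared in \cite{dave2022} for finite sets and terminal costs, and in \cite{dave2023} for bounded sets and instantaneous costs. Additive and discounted costs, which we do not treat, were studied in \cite{dave2022additive, dave2023infinite}.

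The proofs in \cite{dave2022, dave2023} are the only ones we know for the bounds considered here, and they share one plan. A first induction bounds the absolute value error, using three auxiliary lemmas in the case of \cite{dave2023}. A second induction compares the cost of the strategy in the true and approximate models, using a further pair of value functions. The triangle inequality then adds the two errors.

\textit{2) Pessimistic abstractions:} The idea that a model with more transitions and higher costs certifies its own controller is not ours. In symbolic control, it is expressed by feedback refinement relations \cite{reissig2017} and their valuated version \cite[Section V]{reissig2019}. The latter is the closest precedent for our argument. It concerns state-space systems with accumulated costs and a stopping time. Pessimism has also been used to improve loss bounds for aggregated Markov decision processes \cite{petrik2014}. Our observation is that the approximate DP of \cite{dave2023} is already an abstraction of this kind for the memory-based system, and that this fact shortens the proof and improves the result. No theorem from these works is used in our proofs.

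\subsection{Contributions and Organization}

We work under the hypotheses of \cite[Theorems 3 and 4]{dave2023}, including the Lipschitz constants that appear in their statements. Our contributions are: (1) a proof of both theorems by a single induction, with the loss bound $\alpha_t$ in place of $2\alpha_t$ (Theorem \ref{thm_main}); and (2) an example that attains the new bound (Subsection \ref{subsection:example}). We also show that the same induction gives the original constants when the conditional ranges are replaced by estimates (Proposition \ref{prop_learned}).

Section \ref{section:model} describes the model, and Section \ref{section:dp} recalls the memory-based DP. Section \ref{section:approx} contains the main theorem, its proof, and the two complements above. Section \ref{section:conclusion} concludes. Appendix A addresses the existence of the Lipschitz constants.

\section{Modeling Framework} \label{section:model}

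\subsection{Preliminaries}

\textbf{1) Uncertain Variables:} Following \cite{nair2013}, an uncertain variable is a function $X$ on a sample space $\Omega$. We write $[[X]]$ for its image. Given a value $y$ of another uncertain variable $Y$, the \textit{conditional range} of $X$ is $[[X|y]] := \{X(\omega) \,|\, Y(\omega) = y\}$.

\textbf{2) Hausdorff Distance:} For nonempty bounded subsets $\mathcal{A}, \mathcal{B}$ of a space with metric $\eta$, the distance $\mathcal{H}(\mathcal{A},\mathcal{B})$ is the larger of $\sup_{a \in \mathcal{A}} \inf_{b \in \mathcal{B}} \eta(a,b)$ and $\sup_{b \in \mathcal{B}} \inf_{a \in \mathcal{A}} \eta(a,b)$. A real function $f$ with Lipschitz constant $L$ satisfies
\begin{gather} \label{eq_haus}
    \sup_{\mathcal{A}} f \leq \sup_{\mathcal{B}} f + L \cdot \mathcal{H}(\mathcal{A},\mathcal{B}).
\end{gather}
To see this, start from $f(a) \leq \sup_{\mathcal{B}} f + L \cdot \eta(a,b)$, and take the infimum over $b \in \mathcal{B}$ and then the supremum over $a \in \mathcal{A}$. This standard estimate is also used in \cite{dave2022, dave2023}.

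\textbf{3) Notation:} We write $a \vee b := \max\{a,b\}$ and $X_{0:t} := (X_0,\dots,X_t)$. Product spaces carry the maximum metric.

\subsection{Problem Formulation}

We use the input-output model of \cite{dave2023}. At each $t=0,\dots,T$, the inputs are an action $U_t$ and a disturbance $W_t$, with nonempty feasible sets $\mathcal{U}_t$ and $\mathcal{W}_t$. The observations and costs are $Y_0 = h_0(W_0)$ and
\begin{gather*}
    Y_{t+1} = h_{t+1}(W_{0:t}, U_{0:t}), \quad C_t = d_t(W_{0:t}, U_{0:t}).
\end{gather*}
The memory is $M_t := (Y_{0:t}, U_{0:t-1})$. We take $\Omega$ to be the set of all input sequences, so that conditional ranges do not depend on a strategy.

\begin{assumption} \label{assumption_bounded}
All variables take values in bounded metric spaces, and the costs are nonnegative real numbers.
\end{assumption}

Assumption \ref{assumption_bounded} is in force throughout the paper. A strategy $\boldsymbol{g} = (g_0,\dots,g_T)$ selects the actions $U_t = g_t(M_t)$.

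\begin{problem} \label{problem_1}
Minimize the worst-case instantaneous cost $\mathcal{J}(\boldsymbol{g}) := \max_{t=0,\dots,T} \sup_{w_{0:t}} C_t$ over all strategies $\boldsymbol{g}$.
\end{problem}

The terminal cost problem is the case $C_t = 0$ for all $t<T$.

\section{Dynamic Programs} \label{section:dp}

In this section, we recall the recursions for the optimal cost and for the cost of a given strategy. For $m \in [[M_t]]$ and $u \in \mathcal{U}_t$, let
\begin{align*}
    e_t(m,u) &:= \sup \, [[C_t|m,u]], \\
    \mathcal{F}_t(m,u) &:= [[M_{t+1}|m,u]].
\end{align*}
Starting from $V_{T+1} := 0$, the optimal value functions are
\begin{align}
    Q_t(m,u) &:= e_t(m,u) \vee \sup_{\mathcal{F}_t(m,u)} V_{t+1}, \label{eq_Q} \\
    V_t(m) &:= \inf_{u \in \mathcal{U}_t} Q_t(m,u). \label{eq_V}
\end{align}
Starting from $\Lambda_{T+1} := 0$, a strategy $\boldsymbol{g}$ is evaluated by
\begin{align}
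    \Theta_t(m,u) &:= e_t(m,u) \vee \sup_{\mathcal{F}_t(m,u)} \Lambda_{t+1}, \label{eq_Theta} \\
    \Lambda_t(m) &:= \Theta_t\big(m, g_t(m)\big). \label{eq_Lambda}
\end{align}
Unrolling \eqref{eq_Theta} - \eqref{eq_Lambda} gives the supremum of $e_t(m,g_t(m))$ over all times and all memories reachable under $\boldsymbol{g}$. Hence, $\mathcal{J}(\boldsymbol{g}) = \sup_{[[M_0]]} \Lambda_0$.

\section{Approximate Information States} \label{section:approx}

In this section, we recall the approximate DP and prove the performance bounds. Let $\hat{\Pi}_t = \hat{\sigma}_t(M_t)$ take values in a bounded metric space $\hat{\mathcal{P}}_t$. The variable $\hat{\Pi}_{T+1}$ will only be the argument of a zero function, so we take it to be constant. For $m \in [[M_t]]$, $\hat{\pi} \in [[\hat{\Pi}_t]]$, and $u \in \mathcal{U}_t$, let
\begin{align*}
    \hat{e}_t(\hat{\pi},u) &:= \sup \, [[C_t|\hat{\pi},u]], \\
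    \hat{\mathcal{K}}_t(\hat{\pi},u) &:= [[\hat{\Pi}_{t+1}|\hat{\pi},u]], \\
    \mathcal{K}_t(m,u) &:= [[\hat{\Pi}_{t+1}|m,u]] = \hat{\sigma}_{t+1}\big(\mathcal{F}_t(m,u)\big).
\end{align*}

\begin{definition} \label{def_approx}
We call $\hat{\Pi}_t$ an \textit{approximate information state} with errors $\epsilon_t, \delta_t \geq 0$ if, for all $t=0,\dots,T$, $m \in [[M_t]]$, and $u \in \mathcal{U}_t$, with $\hat{\pi} = \hat{\sigma}_t(m)$,
\begin{align}
    |e_t(m,u) - \hat{e}_t(\hat{\pi},u)| &\leq \epsilon_t, \label{ap1} \\
    \mathcal{H}\big(\mathcal{K}_t(m,u), \hat{\mathcal{K}}_t(\hat{\pi},u)\big) &\leq \delta_t. \label{ap2}
\end{align}
\end{definition}

Every approximate information state in the sense of \cite[Definition 2]{dave2023} satisfies Definition \ref{def_approx}. That paper adds two regularity conditions, which we need only in Appendix A.

Starting from $\hat{V}_{T+1} := 0$, the approximate DP is
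\begin{align}
    \hat{Q}_t(\hat{\pi},u) &:= \hat{e}_t(\hat{\pi},u) \vee \sup_{\hat{\mathcal{K}}_t(\hat{\pi},u)} \hat{V}_{t+1}, \label{eq_Qhat} \\
    \hat{V}_t(\hat{\pi}) &:= \inf_{u \in \mathcal{U}_t} \hat{Q}_t(\hat{\pi},u). \label{eq_Vhat}
\end{align}
If the infima in \eqref{eq_Vhat} are attained, any choice of minimizers $\hat{g}_t(\hat{\pi})$ gives an \textit{approximate strategy} $g_t^{\text{ap}} := \hat{g}_t \circ \hat{\sigma}_t$. From now on, $\Theta_t$ and $\Lambda_t$ refer to $\boldsymbol{g}^{\text{ap}}$ unless stated otherwise.

\subsection{Properties of the Approximate DP} \label{subsection:main}

\begin{theorem} \label{thm_main}
Consider an approximate information state for which $\hat{V}_{t+1}$ has a Lipschitz constant $L_{t+1}$ at each $t=0,\dots,T$. Set $\alpha_{T+1} := 0$ and
\begin{gather} \label{eq_alpha}
    \alpha_t := \epsilon_t \vee (\alpha_{t+1} + L_{t+1} \cdot \delta_t).
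\end{gather}
Then, for all $t = 0,\dots,T$, $m \in [[M_t]]$, and $u \in \mathcal{U}_t$, with $\hat{\pi} = \hat{\sigma}_t(m)$,
\begin{gather}
    Q_t(m,u) \leq \Theta_t(m,u) \leq \hat{Q}_t(\hat{\pi},u) \leq Q_t(m,u) + \alpha_t, \label{chain_Q} \\
    V_t(m) \leq \Lambda_t(m) \leq \hat{V}_t(\hat{\pi}) \leq V_t(m) + \alpha_t. \label{chain_V}
\end{gather}
If no approximate strategy exists, both chains hold with their second terms deleted.
\end{theorem}

\begin{proof}
All terms in \eqref{chain_V} vanish at time $T+1$. Suppose that \eqref{chain_V} holds at time $t+1$. Fix $m$ and $u$, and omit the index and arguments of $e_t, \hat{e}_t, \mathcal{F}_t, \mathcal{K}_t, \hat{\mathcal{K}}_t$. Because $M_t = m$ implies $\hat{\Pi}_t = \hat{\pi}$, we have
\begin{gather} \label{eq_pess}
    e \leq \hat{e} \quad \text{and} \quad \mathcal{K} \subseteq \hat{\mathcal{K}}.
\end{gather}
Taking the supremum of the induction hypothesis over $\mathcal{F}$ gives
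\begin{gather*}
    \sup_{\mathcal{F}} V_{t+1} \leq \sup_{\mathcal{F}} \Lambda_{t+1} \leq \sup_{\mathcal{K}} \hat{V}_{t+1} \leq \sup_{\mathcal{F}} V_{t+1} + \alpha_{t+1}.
\end{gather*}
Enlarging $\mathcal{K}$ to $\hat{\mathcal{K}}$ cannot lower the third term, and raises it by at most $L_{t+1} \cdot \delta_t$, by \eqref{eq_haus} and \eqref{ap2}. This gives the first line below, and \eqref{ap1} and \eqref{eq_pess} give the second:
\begin{gather*}
    \sup_{\mathcal{F}} V_{t+1} \leq \sup_{\mathcal{F}} \Lambda_{t+1} \leq \sup_{\hat{\mathcal{K}}} \hat{V}_{t+1} \leq \sup_{\mathcal{F}} V_{t+1} + \alpha_t, \\
    e \leq e \leq \hat{e} \leq e + \alpha_t.
\end{gather*}
The termwise maximum of the two lines is \eqref{chain_Q}. Taking the infimum over $u$ in \eqref{chain_Q} gives $V_t(m) \leq \hat{V}_t(\hat{\pi}) \leq V_t(m) + \alpha_t$. Setting $u = \hat{g}_t(\hat{\pi})$ gives $V_t(m) \leq Q_t(m,u) \leq \Lambda_t(m) \leq \hat{V}_t(\hat{\pi})$. This proves \eqref{chain_V} at time $t$. If no approximate strategy exists, delete the second term of each chain and skip the last step.
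\end{proof}

The terms of each chain lie in an interval of length $\alpha_t$. Thus, with arguments omitted,
\begin{gather*}
    |Q_t - \hat{Q}_t| \leq \alpha_t, \quad |V_t - \hat{V}_t| \leq \alpha_t, \\
    |Q_t - \Theta_t| \leq \alpha_t, \quad |V_t - \Lambda_t| \leq \alpha_t.
\end{gather*}
The first line is \cite[Theorem 3]{dave2023}. The second line is \cite[Theorem 4]{dave2023}, with $\alpha_t$ in place of $2\alpha_t$.

\begin{remark}
The argument for $V_t \leq \Lambda_t$ applies to every strategy. Therefore, for Problem \ref{problem_1}, \eqref{chain_V} yields
\begin{gather*}
    \mathcal{J}(\boldsymbol{g}^{\text{ap}}) \leq \sup_{[[\hat{\Pi}_0]]} \hat{V}_0 \leq \inf_{\boldsymbol{g}} \mathcal{J}(\boldsymbol{g}) + \alpha_0.
\end{gather*}
\end{remark}

\begin{remark}
For terminal costs, $e_t = \hat{e}_t = 0$ when $t<T$, so we may take $\epsilon_t = 0$ at those times. With $L_{T+1}=0$, \eqref{eq_alpha} becomes $\alpha_T = \epsilon_T$ and $\alpha_t = \alpha_{t+1} + L_{t+1} \cdot \delta_t$. Hence, Theorem \ref{thm_main} also gives the terminal cost bounds of \cite{dave2022, dave2023}, with the loss bound halved.
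\end{remark}

\subsection{Example} \label{subsection:example}

In this subsection, we show that the loss $\Lambda_0 - V_0$ can equal $\alpha_0$. Fix $T \geq 1$, $\epsilon \geq 0$, $\delta > 0$, and $\kappa \in [0, \epsilon + T\delta]$. The agent observes $Y_0 = W_0 = (Z_0,\dots,Z_T) \in \{0,1\}^{T+1}$ and selects $U_0 \in \{0,1\}$. All later inputs and observations are constant. Let $\hat{\Pi}_0 = 0$ and
\begin{gather*}
    \hat{\Pi}_t = \delta \, U_0 \, (Z_0 + \dots + Z_{t-1}), \quad t=1,\dots,T, \\
    C_0 = \kappa \, (1-U_0), \quad C_T = \hat{\Pi}_T + \epsilon \, U_0 Z_T,
\end{gather*}
and let all other costs be zero. Every set is finite, so the regularity conditions of \cite{dave2023} hold.

Each value $x$ of $\hat{\Pi}_t$ is compatible with $U_0 = 1$ and either value of $Z_t$. Thus, for $t<T$, the set $\hat{\mathcal{K}}_t$ is $\{x, x+\delta\}$, except that $\hat{\mathcal{K}}_0(0,0) = \{0\}$. Likewise, $\hat{e}_T = x + \epsilon$ and $e_T \in \{x, x+\epsilon\}$. Definition \ref{def_approx} therefore holds with $(\epsilon_t,\delta_t) = (0,\delta)$ for $t<T$ and $(\epsilon_T,\delta_T) = (\epsilon,0)$.

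The approximate DP gives $\hat{V}_t(x) = x + \epsilon + (T-t)\delta$ for $t=1,\dots,T$. Hence, $L_1 = \dots = L_T = 1$ and $\alpha_0 = \epsilon + T\delta$. At the initial time,
\begin{gather*}
    \hat{Q}_0(0,1) = \alpha_0, \quad \hat{Q}_0(0,0) = \kappa \vee (\alpha_0 - \delta).
\end{gather*}
The action $0$ is a minimizer, and it is the only one if $\kappa < \alpha_0$. At the memory $m = (0,\dots,0)$, this action costs $\Lambda_0(m) = \kappa$, whereas the action $1$ gives $V_0(m) = 0$. The bound is thus attained at $\kappa = \alpha_0$. Letting $\kappa$ increase to $\alpha_0$ shows that no rule for breaking ties can improve it.

\subsection{Learned Models} \label{subsection:learned}

A model learned from data may output estimates in place of the exact conditional ranges, and then \eqref{eq_pess} can fail. The same induction covers this case, with the constants of \cite{dave2023}.

\begin{proposition} \label{prop_learned}
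For each $t$, replace $\hat{e}_t$ by any bounded function on $\hat{\mathcal{P}}_t \times \mathcal{U}_t$ and $\hat{\mathcal{K}}_t(\hat{\pi},u)$ by any nonempty subsets of $\hat{\mathcal{P}}_{t+1}$, subject to \eqref{ap1} - \eqref{ap2}. Suppose that each resulting $\hat{V}_{t+1}$ has a Lipschitz constant $L_{t+1}$. Then, with the arguments and conventions of Theorem \ref{thm_main},
\begin{gather*}
    Q_t \leq \Theta_t \leq \hat{Q}_t + \alpha_t \leq Q_t + 2\alpha_t, \\
    V_t \leq \Lambda_t \leq \hat{V}_t + \alpha_t \leq V_t + 2\alpha_t.
\end{gather*}
\end{proposition}

\begin{proof}
The second chain holds at time $T+1$. Assume it at time $t+1$ and take its supremum over $\mathcal{F}$. By \eqref{eq_haus} and \eqref{ap2}, replacing $\mathcal{K}$ by $\hat{\mathcal{K}}$ changes $\sup_{\mathcal{K}} \hat{V}_{t+1}$ by at most $L_{t+1} \cdot \delta_t \leq \alpha_t - \alpha_{t+1}$ in either direction. Together with \eqref{ap1}, this gives
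\begin{gather*}
    \sup_{\mathcal{F}} V_{t+1} \leq \sup_{\mathcal{F}} \Lambda_{t+1} \leq \sup_{\hat{\mathcal{K}}} \hat{V}_{t+1} + \alpha_t \leq \sup_{\mathcal{F}} V_{t+1} + 2\alpha_t, \\
    e \leq e \leq \hat{e} + \alpha_t \leq e + 2\alpha_t.
\end{gather*}
The termwise maximum is the first chain at time $t$. The second follows by taking the infimum over $u$ and by setting $u = \hat{g}_t(\hat{\pi})$.
\end{proof}

The factor $2$ is needed here. Consider a single decision between two actions that cost $0$ and $2\epsilon$. If both costs are estimated as $\epsilon$, a minimizer may select the second action.

\section{Conclusion} \label{section:conclusion}

In this paper, we proved the finite-horizon value and performance bounds of \cite{dave2023} by a single induction. With exact conditional ranges, the approximate DP bounds the cost of its own strategy from above. Given Lipschitz approximate value functions, the loss is then at most $\alpha_t$, and this bound can be attained. With estimated ranges, the argument gives $2\alpha_t$. We leave open whether the analyses of additive and discounted costs in \cite{dave2022additive, dave2023infinite} can be shortened in the same way.

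\section*{Appendix A -- Lipschitz Constants}

Theorem \ref{thm_main}, like \cite[Theorems 3 and 4]{dave2023}, is stated in terms of Lipschitz constants of the approximate value functions. For completeness, we derive such constants from the properties used in the proof of \cite[Theorem 2]{dave2023}. The argument is a condensed form of that proof.

A map $X \mapsto Y$ between uncertain variables is \textit{$L$-invertible} with constant $a$ if $\mathcal{H}([[X|y]],[[X|y']]) \leq a \cdot \eta(y,y')$ for all $y,y' \in [[Y]]$.

\begin{lemma} \label{lem_lip}
Suppose that, for each $t=0,\dots,T$:
\begin{enumerate}
    \item $d_t$ has a Lipschitz constant $L_{d_t}$;
    \item the map $(W_{0:t},U_{0:t}) \mapsto (M_t,U_t)$ is $L$-invertible with constant $a_t$;
    \item the map $M_t \mapsto \hat{\Pi}_t$ is $L$-invertible with constant $b_t$;
    \item $\mathcal{H}\big(\hat{\mathcal{K}}_t(\hat{\pi},u), \hat{\mathcal{K}}_t(\hat{\pi}',u)\big) \leq \lambda_t \cdot \eta(\hat{\pi},\hat{\pi}')$ for all $\hat{\pi}, \hat{\pi}', u$.
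\end{enumerate}
Then, $\hat{Q}_t(\cdot,u)$ and $\hat{V}_t$ have the Lipschitz constant $L_t := (L_{d_t} a_t b_t) \vee (\lambda_t L_{t+1})$, where $L_{T+1} := 0$.
\end{lemma}

\begin{proof}
We use backward induction from $\hat{V}_{T+1} = 0$ and apply \eqref{eq_haus} three times. First, $e_t(m,u)$ is the supremum of $d_t$ over $[[W_{0:t},U_{0:t}|m,u]]$, so it has the constant $L_{d_t} a_t$ in $m$. Second, $\hat{e}_t(\hat{\pi},u)$ is the supremum of $e_t(\cdot,u)$ over $[[M_t|\hat{\pi}]]$, so it has the constant $L_{d_t} a_t b_t$ in $\hat{\pi}$. Third, the supremum of $\hat{V}_{t+1}$ over $\hat{\mathcal{K}}_t(\hat{\pi},u)$ has the constant $\lambda_t L_{t+1}$ in $\hat{\pi}$. The maximum in \eqref{eq_Qhat} and the infimum in \eqref{eq_Vhat} preserve the common constant $L_t$.
\end{proof}

\begin{remark}
Conditions 1, 3, and 4 are explicit hypotheses in \cite{dave2023}. The proof of Theorem 2 in that paper also invokes Condition 2, attributing it to Assumption 2 there. As worded, that assumption only requires each $h_t$ separately to be Lipschitz and $L$-invertible, and this does not suffice.

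To see this, let $T=1$ and let $W_0 = (p,q,r)$ range over
\begin{gather*}
    \big([0,1]^2 \times \{0\}\big) \cup \big\{(p,p,1) \,\big|\, p \in [0,1]\big\},
\end{gather*}
with all other inputs constant. Set $Y_0 = p$, $Y_1 = q$, $C_0 = 0$, $C_1 = r$, and $\hat{\Pi}_t = M_t$ for $t=0,1$. Matching $(p,q,0)$ with $(p',q,0)$ and $(p,p,1)$ with $(p',p',1)$ shows that $h_0$ is $L$-invertible with constant $1$. The same holds for $h_1$ by symmetry. Both maps are Lipschitz, and Conditions 1, 3, and 4 hold with constant $1$. However, $\hat{V}_1(p,q)$ is $1$ if $p=q$ and $0$ otherwise, so it is discontinuous.

Thus, the constants in \cite[Theorems 3 and 4]{dave2023} must either be assumed to exist or be derived from a stronger hypothesis such as Condition 2. Theorem \ref{thm_main} applies whenever they exist.
\end{remark}

\end{document}
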